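# How Many Calls Does Black-Box Redistribution Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A redistribution framework returns the revenue of a truthful diffusion auction to its participants while using the auction only as a black box. The framework of Gu, Zhang, Zhao and Zhao reruns the auction once per branch of the network, and needs order $1/\epsilon$ calls to return all but an $\epsilon$ fraction. We ask how many calls are necessary.

We study deterministic frameworks for auctions with monotone revenue in which at most $k$ of the sponsor's neighbours are pivotal. With $q$ calls, even adaptive ones, every framework leaves a fraction of at least $3^{-q/k}$ undistributed in the worst case. If the sponsor has enough neighbours, $q$ non-adaptive calls leave $O((1+\sqrt2)^{-q/k})$, and for $k=1$ the optimum is $\Theta(\sqrt q\,3^{-q})$. Under the same condition, the optimum is $\Theta(2^{-q/k})$ among frameworks whose rebates never fall when the auction's revenue function rises.

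## 1 Introduction

A sponsor who does not want a profit may still hold an auction to find a good recipient for an item. She must then return the revenue without spoiling the incentives. For the VCG auction, Bailey [2] and Cavallo [6] pay each bidder a share of the revenue that would be raised without her. Guo and Conitzer [10] and Moulin [15] use rebates with alternating coefficients to make the undistributed fraction, called the *waste*, exponentially small in the number of bidders.

In a diffusion auction [13], participants must also be willing to invite their neighbours. Zhang, Zhao and Chen [19] gave the first redistribution mechanism for this setting. Gu, Zhang, Zhao and Zhao [9] then proposed the network-based redistribution mechanism framework (NRMF), which takes the auction itself as an input. NRMF learns about the auction by rerunning it with one branch of the network blocked at a time.

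Once the auction is a black box, these reruns are the cost of redistribution. NRMF needs twice as many to halve its waste. We determine the best trade-off between calls and waste, up to a factor of 1.25 in the leading term of the number of calls. Our frameworks are deterministic, and the input auction has monotone revenue and at most $k$ pivotal neighbours of the sponsor. The case $k=2$ contains the information diffusion mechanism (IDM) of [13] on every network.

- Waste $\epsilon$ requires at least $k\log_3(1/\epsilon)$ calls. This holds for adaptive calls on arbitrary profiles that reveal the whole outcome.
- If the sponsor has enough neighbours (polynomially many in $1/\epsilon$ for fixed $k$), then $1.25\,k\log_3(1/\epsilon)+4k$ non-adaptive calls suffice. For $k=1$, we find the optimal waste up to a constant factor.
- NRMF is *order-preserving*: an auction with higher revenue at every profile yields rebates at least as large. With enough neighbours, the optimal number of calls for such frameworks is $k\log_2(1/\epsilon)+O(k)$, which is asymptotically larger.
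- Under a variant of the assumption, which IDM also satisfies, $k\log_2(1/\epsilon)+O(k)$ calls suffice on every network with at least $2k/\epsilon$ participants, however few neighbours the sponsor has.

For example, with $k=2$ and at least 1820 neighbours, 16 calls guarantee waste $1/289$. No framework achieves this with 12 calls, and NRMF needs at least 578.

Earlier work counts the calls to an allocation algorithm that are needed to obtain a truthful mechanism [1, 8, 20]. We know of no earlier study of the calls needed to balance the budget.

Several of our tools are borrowed. Pooled tests and binary splitting come from group testing [11, 12]. Chebyshev polynomials are used as in approximate inclusion–exclusion [14], and our rebates for $k=1$ follow the equalisation idea of [10, 15]. The main lower bound starts from the alternating-sum obstruction to budget balance [18]. It applies that obstruction to *products* of $k$ rebates and combines it with a signed count of decision-tree leaves in the style of [17]. The base 3 arises as in the OR-decision-tree bound of Beniamini and Nisan [3], and [7] solves a related extremal problem. The order-preserving lower bound adapts the counting argument for approximate membership testers [5].

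## 2 Preliminaries

We use the model of [9]. A sponsor $s$ has one item and a known set $r_s$ of $m\ge1$ neighbours, inside a finite set of agents $N\supsetneq r_s$. Agent $i$ has a valuation $v_i\ge0$ and a neighbour set $r_i$. She reports a bid and invites a subset of her neighbours. A report profile $\theta$ defines a directed graph, with edges from $s$ to $r_s$ and from each agent to her invitees. The *participants* are the agents reachable from $s$.

**Definition 2.1.** A *diffusion auction* $A$ maps each profile deterministically to at most one winner and to payments. Non-participants neither win nor pay, and their reports are ignored. The *revenue* $S(\theta)$ is the sum of the payments. An agent's utility is her valuation if she wins, minus her payment. The auction is

- *individually rational* (IR) if a truthful bid always gives non-negative utility;
- *incentive compatible* (IC) if bidding truthfully and inviting all neighbours is a dominant strategy;
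- *non-deficit* (ND) if $S(\theta)\ge0$ for all $\theta$.

Agent $j\ne i$ is a *critical ancestor* of a participant $i$ if every path from $s$ to $i$ visits $j$. Joining each participant to her nearest critical ancestor, or to $s$ if she has none, gives the *diffusion critical tree*. Its *branches* are the subtrees rooted at the children of $s$.

To *mute* an agent is to replace her report by $(0,\emptyset)$. For $X\subseteq r_s$, let $S_\theta(X)$ be the revenue after muting $r_s\setminus X$.

**Definition 2.2.** An auction is *monotone* if $0\le S_\theta(X)\le S_\theta(Y)$ for all $\theta$ and all $X\subseteq Y\subseteq r_s$. A neighbour $j\in r_s$ is *pivotal* at $\theta$ if $S_\theta(r_s\setminus\{j\})<S(\theta)$. The auction is *$k$-pivotal* if it is monotone and at most $k$ neighbours are pivotal at each profile.

The analysis in [9] uses revenue monotonicity and revenue invariance through two consequences: blocking a branch never raises the revenue, and at most two branches change it. Muting a neighbour blocks her branch, so an ND auction with these two properties is 2-pivotal.

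**Lemma 2.3.** *In a $k$-pivotal auction, every inclusion-minimal $K\subseteq r_s$ with $S_\theta(K)=S(\theta)$ has at most $k$ members.*

*Proof.* Every member of $K$ is pivotal at the profile in which $r_s\setminus K$ is muted. ∎

**Definition 2.4.** A *$q$-call framework* is a deterministic algorithm that receives $\theta$ and runs $A$ on it. It then calls $A$ on at most $q$ further profiles, chosen adaptively, and sees each outcome. It has no other access to $A$. Finally, it pays a rebate $R_i$ to each participant, leaving the allocation unchanged.

The framework has *waste at most $\epsilon$* on a class of auctions if, for every IC and IR auction in the class, the resulting mechanism is IC and IR and
$$0\le S(\theta)-\sum_iR_i\le\epsilon\,S(\theta)\qquad\text{for all }\theta .$$
We write $\epsilon_k(q,m)$ for the infimum of the waste of $q$-call frameworks on $k$-pivotal auctions. Our bounds hold for every $N$.

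NRMF makes one call per branch. A branch containing a fraction $\beta$ of the participants receives $\beta$ times the revenue obtained when that branch is blocked.

**Proposition 2.5.** *On every tree network with $q\ge2$ branches, there are bids for which NRMF applied to IDM wastes at least a fraction $2/q$.*

*Proof.* The revenue of IDM is the second largest of the branches' highest bids [13]. Let the roots of the two largest branches bid 1 and everyone else bid 0. The revenue is 1, and it falls to 0 if either of these branches is blocked. Their shares, which total at least $2/q$, are lost. ∎

## 3 Redistribution with Few Calls

We divide the sponsor's neighbours into teams and mute each team in $d$ of the $q$ calls. A team is paid using only those $d$ answers, which it cannot influence. We first study which totals such payments can produce.

### 3.1 Estimating a Polynomial from a Sample

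Write $[q]=\{1,\dots,q\}$.

**Lemma 3.1.** *Let $1\le d<q$, and let $P$ be a polynomial of degree $d$ with real roots $a_1\le\dots\le a_d$. Suppose that either*

1. *$a_j\le q/2$ for all $j$, or*
2. *$d\le 2q/3$ and $j-1\le a_j\le j$ for all $j$.*

*Then there is a function $\varphi:\{0,\dots,d\}\to[-1,1]$ with $\varphi(d)=1$ such that, for all $Z\subseteq[q]$,*
$$\binom qd^{-1}\sum_{c\subseteq[q],\ |c|=d}\varphi(|c\cap Z|)=\frac{P(|Z|)}{P(q)} .$$

*Proof.* For $\xi\in\{0,1\}^d$, put $y_j=\xi_1+\dots+\xi_j$, with $y_0=0$, and
$$g_j(\xi)=\frac{y_{j-1}+(q-j+1)\xi_j-a_j}{q-a_j}.$$
Let $\varphi(y)$ be the average of $\prod_jg_j(\xi)$ over all $\xi$ with $y$ ones. For the all-ones vector every factor is 1, so $\varphi(d)=1$.

Draw $d$ elements of $[q]$ uniformly without replacement, and let $\xi_j$ indicate that the $j$th lies in $Z$. Given the earlier draws, $\xi_j$ has mean $(|Z|-y_{j-1})/(q-j+1)$. So $g_j$ has conditional mean $(|Z|-a_j)/(q-a_j)$, which does not depend on those draws. Hence $\mathbb E\prod_jg_j=P(|Z|)/P(q)$. Given the drawn set $c$, its order is uniform, so this expectation also equals $\mathbb E\,\varphi(|c\cap Z|)$.

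It remains to show that $|\prod_jg_j|\le1$. In case 1, the number $y_{j-1}+(q-j+1)\xi_j$ lies in $[0,q]$. It is therefore within $q-a_j$ of $a_j$, and $|g_j|\le1$.

In case 2, let $u_j=j-1-y_{j-1}$ count the zeros before position $j$. If $\xi_j=1$, then $g_j=1-u_j/(q-a_j)$. This lies in $[-1,1]$ because $0\le u_j\le d\le2(q-d)\le2(q-a_j)$. If $\xi_j=0$, then $|g_j|\le(u_j+1)/(q-j)$. When $\xi$ has $U$ zeros, these numerators multiply to $U!$. The denominators are $U$ distinct positive integers, so they multiply to at least $U!$. ∎

Call $P$ *admissible for $(k,q)$* if it satisfies the hypotheses of Lemma 3.1 and
$$P(q)>0,\qquad P\ge-1\text{ on }\{0,\dots,q\},\qquad P\le1\text{ on }\{0,\dots,kd\}.$$
Let $T_d$ denote the Chebyshev polynomial of degree $d$.

**Lemma 3.2.**

1. *For $d\ge1$ and $q=2kd$, there is an admissible $P$ of degree $d$ with $P(q)=T_d(3)\ge\frac12(1+\sqrt2)^{q/k}$.*
2. *For $k=1$, $q\ge2$ and $d=\lfloor2q/3\rfloor$, there is an admissible $P$ of degree $d$ with $P(q)\ge\frac13\binom qd2^d=\Omega(3^q/\sqrt q)$.*

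*Proof.* For part 1, take $P(z)=T_d(2z/(kd)-1)$. Its roots lie in $(0,kd)=(0,q/2)$. We have $|P|\le1$ on $[0,kd]$ and $P\ge1$ beyond $kd$. Finally,
$$2T_d(3)=(3+2\sqrt2)^d+(3-2\sqrt2)^d\ge(1+\sqrt2)^{2d}.$$

For part 2, let $P$ be the polynomial of degree at most $d$ with $P(z)=(-1)^{d-z}$ for $z=0,\dots,d$. It has a root in each interval $(j-1,j)$ for $1\le j\le d$. These are all its roots, so $P>0$ on $[d,\infty)$ and $P$ is admissible. Lagrange interpolation gives
$$P(q)=\binom qd\sum_{z=0}^d\binom dz\frac{q-d}{q-z}\ge\frac13\binom qd2^d .$$
Stirling's formula gives the last estimate. ∎

### 3.2 Sharing a Pot in a Territory

Fix a partition of $r_s$ into nonempty *teams* before any report is made. The *territory* of a team $J$ consists of the participants $i$ such that every path from $s$ to $i$ meets $J$. It contains $J$ and all critical descendants of its members. Different territories are disjoint, because a shortest path from $s$ to a participant contains exactly one member of $r_s$.

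Make the territory into a tree rooted at $s$ by joining each member to her nearest critical ancestor in the territory, or to $s$ if there is none. Let $C_j$ be the set of proper descendants of $j$ in this tree.

We divide the team's money by the proportional reward sharing rule (PRST) of [9]. Fix $\alpha\in(0,1)$ and set $\Omega_s=1$. For an agent $j$ with parent $p$, put
$$\mathsf{total}_j=\frac{|C_j|+1}{|C_p|},\qquad\mathsf{base}_j=\frac1{|C_p|-|C_j|},$$
$$\omega_j=\Omega_p\big(\alpha\,\mathsf{total}_j+(1-\alpha)\,\mathsf{base}_j\big),\qquad\Omega_j=\Omega_p(1-\alpha)(\mathsf{total}_j-\mathsf{base}_j).$$
On every tree, $\mathsf{total}_j\ge\mathsf{base}_j$, and the shares $\omega_j$ are non-negative and sum to 1 [9, Section 3.1]. The next lemma adapts the incentive argument of [9] to territories.

**Lemma 3.3.** *An agent's report does not affect which territory, if any, contains her. If $i$ is in the territory of $J$, then*

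1. *her report does not affect $S_\theta(X)$ for any $X\subseteq r_s\setminus J$;*
2. *her share $\omega_i$ is independent of her bid and does not rise when she withholds invitations.*

*Proof.* A simple path from $s$ to $i$ uses no edge leaving $i$. So her report affects neither her territory nor her chain of critical ancestors. When $J$ is muted, $i$ is either muted or unreachable, which proves part 1.

Shares do not depend on bids. Suppose that $i$ withholds invitations, and let $j$ be $i$ or one of her critical ancestors in the territory. A path from $s$ that avoids $j$ also avoids $i$, so it survives. No new path appears, and $j$ still participates. Hence the set of participants outside $C_j$ is unchanged. The same argument, applied to paths avoiding $J$, covers $C_s$.

Thus all the numbers $|C_j|$ along the chain from $s$ to $i$ fall by the same amount. Along this chain, each $\mathsf{base}_j$ is unchanged and each
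$$\mathsf{total}_j=1-\frac{|C_p|-|C_j|-1}{|C_p|}$$
weakly decreases. So $\omega_i$ is a product of non-negative factors, none of which rises. ∎

### 3.3 The Pooled Redistribution Framework

Let $P$ be admissible for $(k,q)$ with degree $d$, and suppose that $m\ge\binom qd$. Fix one team $J_c$ for each $d$-element set $c\subseteq[q]$. With $\varphi$ from Lemma 3.1, define
$$\rho(y)=\frac{P(q)}{1+P(q)}\,(1-\varphi(y)).$$
Then $\rho\ge0$ and $\rho(d)=0$.

> **Pooled Redistribution Framework (PRF)**
>
> **Input:** an auction $A$ and a report profile $\theta$.
>
> 1. Run $A$ on $\theta$.
> 2. For each $\ell\in[q]$, call $A$ with all teams $J_c$ such that $\ell\in c$ muted. Let $S_\ell$ be the revenue.
> 3. Put $Z(t)=\{\ell:S_\ell\le t\}$, and give team $J_c$ the pot
> $$B_c=\binom qd^{-1}\int_0^\infty\rho(|c\cap Z(t)|)\,dt .$$
> 4. Set $R_i=\omega_iB_c$ for each $i$ in the territory of $J_c$. Agents outside all territories get no rebate.
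>
> **Output:** the allocation of $A$, and its payments minus the rebates.

Since $\rho(d)=0$, the integral is finite. For non-negative answers, it is a fixed linear combination of the team's $d$ answers in sorted order.

For example, take $k=2$, $d=2$ and $q=8$. There are 28 teams, $P(z)=z^2/2-2z+1$, and $\rho$ takes the values $8/9$, $11/9$ and $0$. The team muted in calls $\ell$ and $\ell'$ receives
$$\frac{11\max(S_\ell,S_{\ell'})-3\min(S_\ell,S_{\ell'})}{252}.$$
By Theorem 3.5 below, the waste is at most $1/9$, whereas NRMF with eight calls can waste $1/4$. Notice that the pot *decreases* in the smaller answer.

**Theorem 3.4.** *The output of PRF is IR if $A$ is IR, and it is IC if $A$ is IC.*

*Proof.* Rebates are non-negative, which preserves IR. The pot $B_c$ depends only on calls in which $J_c$ is muted. By Lemma 3.3, no misreport changes an agent's pot or raises her share. If $A$ is IC, no misreport raises her utility in $A$ either. ∎

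**Theorem 3.5.** *The output of PRF is ND if $A$ is monotone. On $k$-pivotal auctions, PRF has waste at most $2/(1+P(q))$.*

*Proof.* Write $S=S(\theta)$. By monotonicity, $Z(t)=[q]$ for $t\ge S$, so each integrand vanishes there. Every pot is paid out in full, and Lemma 3.1 gives
$$S-\sum_iR_i=\int_0^S\Big(1-\frac{P(q)-P(|Z(t)|)}{1+P(q)}\Big)dt=\int_0^S\frac{1+P(|Z(t)|)}{1+P(q)}\,dt .$$
This is non-negative because $P\ge-1$ on $\{0,\dots,q\}$.

If $A$ is $k$-pivotal, take $K$ as in Lemma 2.3. A call that mutes no member of $K$ returns $S$, and each member of $K$ is muted in $d$ calls. Hence $|Z(t)|\le kd$ for all $t<S$, and the last integrand is at most $2/(1+P(q))$. ∎

## 4 A Lower Bound for All Frameworks

Fix a $q$-call framework with waste at most $\epsilon>0$ on $k$-pivotal auctions. We test it on auctions that offer the item at a fixed price to one agent, provided that a suitable group recommends her.

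### 4.1 Auctions with Hidden Endorsers

Choose $w\in N\setminus r_s$. Let $\mathcal K$ be the collection of nonempty subsets of $r_s$ with at most $k$ members. Given thresholds $b\in(0,1]^{r_s}$ and a family $\mathcal F\subseteq\mathcal K$, say that $K\in\mathcal K$ *endorses* $w$ if

- every $j\in K$ invites $w$ and bids at least $b_j$, and
- either $K\in\mathcal F$, or some $j\in K$ bids strictly more than $b_j$.

The auction $A_{b,\mathcal F}$ sells to $w$ at price 1 if some set endorses her and she bids at least 1. Otherwise there is no sale. Nobody else pays or receives anything, so there are only two possible outcomes.

This auction is IC and IR, because $w$ cannot affect her offer and all other utilities are zero. Muting creates no endorsement, so the auction is monotone. A pivotal neighbour belongs to every endorsing set, so it is $k$-pivotal.

Let $\theta^b$ be the profile in which each $j\in r_s$ reports $(b_j,\{w\})$, agent $w$ reports $(1,\emptyset)$, and all others report $(0,\emptyset)$. There is a sale at $\theta^b$ exactly when $\mathcal F\neq\emptyset$. Write $R_i(\mathcal F)$ for the rebate of $i$ at $\theta^b$ under $A_{b,\mathcal F}$.

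**Lemma 4.1.** *There is a vector $b$ such that, for all $\mathcal F\subseteq\mathcal K$ and $j\in r_s$,*

1. *$R_j(\mathcal F)\ge0$, $R_j(\emptyset)=0$ and $R_w(\mathcal F)=0$;*
2. *$R_j(\mathcal F)=R_j(\mathcal F\,\triangle\,\{K\})$ whenever $j\in K\in\mathcal K$.*

*Proof.* Part 1 holds for every $b$. Consider $\theta^b$, and also the profiles obtained by lowering the bid of $w$. When these reports are truthful, every utility in the auction is zero, so IR makes all rebates non-negative. If there is no sale, ND then makes them all zero.

In particular, $w$ gets utility 0 by truthfully reporting a valuation $v<1$. By bidding 1 she would get at least $v-1+R_w(\mathcal F)$. IC gives $R_w(\mathcal F)\le1-v$ for all $v\in[0,1)$, so $R_w(\mathcal F)=0$.

For part 2, let $L=m2^{q+1}$ and draw $b$ uniformly from $\{1/L,2/L,\dots,1\}^{r_s}$. Let $\theta^{b,j}$ be $\theta^b$ with the bid of $j$ changed to 0. This profile does not depend on $b_j$.

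List all profiles that the framework can submit on input $\theta^{b,j}$, over all sequences of the two outcomes. The list has fewer than $2^{q+1}$ entries and does not depend on $b_j$. The probability that some entry has $j$ bidding exactly $b_j$ is therefore less than $1/m$. By a union bound, we can fix $b$ so that this happens for no $j$.

Now let $j\in K$. The auctions for $\mathcal F$ and $\mathcal F\,\triangle\,\{K\}$ differ only at profiles where $j$ bids exactly $b_j$. So the framework has identical runs for these two auctions on input $\theta^{b,j}$.

In either auction, the utility of $j$ is just her rebate. Applying IC in both directions shows that her rebate at $\theta^b$ equals her rebate at $\theta^{b,j}$. Part 2 follows. ∎

Fix this $b$. On input $\theta^b$, the initial run gives the same outcome for every nonempty $\mathcal F$. Each further call either produces a sale regardless of $\mathcal F$, or asks whether $\mathcal F$ meets some collection $\mathcal U\subseteq\mathcal K$, possibly empty.

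Discard calls of the first kind and pad with $\mathcal U=\emptyset$. We obtain a complete binary decision tree of depth $q$, in which all nonempty families reaching the same leaf have the same rebates.

### 4.2 The Trade-off between Calls and Waste

Define
$$\Lambda_q=\sum_{y=0}^q\binom qy\binom y{\lfloor y/2\rfloor}\le3^q .$$
Let $Y$ be binomial with parameters $q$ and $2/3$. The bound $\binom y{\lfloor y/2\rfloor}\le2^y/\sqrt{y+1}$ and Jensen's inequality give
$$\Lambda_q\le3^q\sqrt{\mathbb E\,\frac1{Y+1}}\le3^q\sqrt{\frac3{2(q+1)}}.\tag{1}$$

**Theorem 4.2.** *If a $q$-call framework has waste at most $\epsilon>0$ on $k$-pivotal auctions, then*
$$\epsilon^{-k}\le\Lambda_q\qquad\text{and}\qquad T_k(2/\epsilon-1)\le\Lambda_q .$$

*Proof.* Put $W(\mathcal F)=1-\sum_{j\in r_s}R_j(\mathcal F)$. By Lemma 4.1, $W(\emptyset)=1$, and for $\mathcal F\ne\emptyset$ the value $W(\mathcal F)$ is the undistributed revenue, so it lies in $[0,\epsilon]$.

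Consider a product of at most $k$ of the functions $R_j$, with repetition allowed. Some $K\in\mathcal K$ contains all the agents involved. Replacing $\mathcal F$ by $\mathcal F\,\triangle\,\{K\}$ preserves the product and changes the parity of $|\mathcal F|$. The sum of the product against $(-1)^{|\mathcal F|}$ is therefore zero. By expansion, every polynomial $Q$ of degree at most $k$ satisfies
$$Q(1)=-\sum_{\mathcal F\ne\emptyset}(-1)^{|\mathcal F|}\,Q(W(\mathcal F)).\tag{2}$$

We group the right-hand side by leaves. Consider a leaf $\lambda$ whose path has positive answers for $\mathcal U_1,\dots,\mathcal U_y$. Let $\mathcal U_0$ be the union of the collections with negative answers. For $I\subseteq[y]$, put $\mathcal V_I=\mathcal U_0\cup\bigcup_{i\in I}\mathcal U_i$. Inclusion–exclusion gives
$$\sum_{\mathcal F\text{ reaches }\lambda}(-1)^{|\mathcal F|}=\sum_{I\subseteq[y]}(-1)^{|I|}\sum_{\mathcal F\subseteq\mathcal K\setminus\mathcal V_I}(-1)^{|\mathcal F|}=\sum_{I:\ \mathcal V_I=\mathcal K}(-1)^{|I|}.\tag{3}$$

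The subsets of $[y]$ can be partitioned into $\binom y{\lfloor y/2\rfloor}$ chains, each of which adds one element at a time [4]. The sets $I$ with $\mathcal V_I=\mathcal K$ form a final segment of each chain, so each chain contributes $0$ or $\pm1$. Thus (3) is at most $\binom y{\lfloor y/2\rfloor}$ in absolute value.

This bound survives the removal of $\mathcal F=\emptyset$. That family reaches only the leaf with $y=0$, where (3) is 0 or 1, and removing it leaves $-1$ or 0.

There are $\binom qy$ leaves with $y$ positive answers. Hence (2) yields
$$|Q(1)|\le\Lambda_q\max_{x\in[0,\epsilon]}|Q(x)| .$$
Taking $Q(x)=x^k$ and $Q(x)=T_k(2x/\epsilon-1)$ gives the two claims. ∎

Combining Theorems 3.5 and 4.2 with Lemma 3.2 and (1) gives the main result.

**Theorem 4.3.**

1. *For all $k,m\ge1$ and $q\ge0$, we have $\epsilon_k(q,m)\ge3^{-q/k}$.*
2. *If $q=2kd$ with $d\ge1$, and $m\ge\binom qd$, then*
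$$\epsilon_k(q,m)\le\frac2{1+T_d(3)}\le4(1+\sqrt2)^{-q/k}.$$
3. *If $q\ge2$ and $m\ge\binom q{\lfloor2q/3\rfloor}$, then $\epsilon_1(q,m)=\Theta(\sqrt q\,3^{-q})$, with absolute constants.*

For a target $\epsilon\in(0,1)$, take $d=\lceil\frac12\log_{1+\sqrt2}(4/\epsilon)\rceil$ in part 2. Since $\ln3/\ln(1+\sqrt2)<1.25$, this uses at most $1.25\,k\log_3(1/\epsilon)+4k$ calls. It needs $\binom{2kd}d\le(2ek)^d$ neighbours.

## 5 Order-Preserving Frameworks

A framework is *order-preserving* on a class if, whenever $A$ and $A'$ are IC and IR auctions in the class and $A'$ has at least the revenue of $A$ at every profile, each rebate under $A'$ is at least the corresponding rebate under $A$. NRMF has this property. We show that, among such frameworks, binary splitting [11] attains the optimal waste up to a constant factor.

**Lemma 5.1.** *Let $M=k2^h$ for an integer $h\ge0$. Let $f$ be a nondecreasing function on the subsets of $[M]$, with $S=f([M])$ known. Suppose that every inclusion-minimal $X$ with $f(X)=S$ has $|X|\le k$. Then at most $k$ of the values $f([M]\setminus\{c\})$ differ from $S$, and all $M$ values can be found with $k(h+3)$ evaluations.*

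*Proof.* Start with $X=[M]$ and process $k$ blocks of size $2^h$ in turn, always keeping $f(X)=S$. Let $e_1,\dots,e_r$ be the unprocessed elements of the current block. Test whether deleting all of them keeps $f(X)=S$. If so, delete them and move to the next block.

Otherwise, use at most $h$ evaluations to find the least $j$ such that deleting $e_1,\dots,e_j$ lowers $f$. Delete $e_1,\dots,e_{j-1}$, keep $e_j$ permanently, and continue with $e_{j+1},\dots,e_r$.

The final $X$ consists of the kept elements. It is minimal by monotonicity, so $|X|\le k$. We have therefore used at most $k+k(1+h)$ evaluations. For $c\notin X$ we know that $f([M]\setminus\{c\})=S$, and the remaining values take at most $k$ evaluations. ∎

**Theorem 5.2.** *On $k$-pivotal auctions, every order-preserving $q$-call framework has waste at least $2^{-q/k}$. If $q=k(h+3)$ and $m\ge k2^h$ for an integer $h\ge0$, some order-preserving $q$-call framework has waste at most $2^{-h}=8\cdot2^{-q/k}$.*

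*Proof.* For the upper bound, form $M=k2^h$ teams. Give $J_c$ the pot $S_\theta(r_s\setminus J_c)/M$ and share it in its territory. This rule is order-preserving, and it preserves IR and IC as in Theorem 3.4.

By Lemma 2.3, the function $f(X)=S_\theta(\bigcup_{c\in X}J_c)$ satisfies the hypothesis of Lemma 5.1. So $q$ calls determine all pots. Each lies in $[0,S(\theta)/M]$, and all but at most $k$ equal $S(\theta)/M$. The waste is at most $k/M$.

For the lower bound, suppose the waste is at most $\epsilon$ and use the construction of Section 4.1. The revenue of $A_{b,\mathcal F}$ is everywhere at most that of $A_{b,\mathcal K}$, so $R_j(\mathcal F)\le R_j(\mathcal K)$. By ND, there is a probability distribution $\mu$ on $r_s$ with $\mu(j)\ge R_j(\mathcal K)$ for all $j$.

For a leaf $\lambda$, let $U_\lambda$ be the union of the sets $K$ such that the family $\{K\}$ reaches $\lambda$. If $j\in K$, then $R_j(\{K\})=R_j(\emptyset)=0$. So whenever $U_\lambda$ is nonempty, the common rebate vector at $\lambda$ vanishes on $U_\lambda$. Its sum is at least $1-\epsilon$ and at most $1-\mu(U_\lambda)$. Hence $\mu(U_\lambda)\le\epsilon$.

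Draw $k$ neighbours independently from $\mu$. They form a set in $\mathcal K$, which lies inside some $U_\lambda$. Therefore $1\le\sum_\lambda\mu(U_\lambda)^k\le2^q\epsilon^k$. ∎

Binary splitting also serves a sponsor with few neighbours. Call an auction *$k$-pivotal in bids* if it is ND, its revenue never falls when a bid is raised or an invitation is added, and at each profile at most $k$ agents can lower the revenue by changing only their own bid to 0.

**Theorem 5.3.** *For every integer $h\ge0$, there is a $k(h+3)$-call framework that turns each IC and IR auction that is $k$-pivotal in bids into an IC, IR and ND mechanism. At every profile with at least $k2^h$ participants, it returns all but a fraction $2^{-h}$ of the revenue.*

*Proof.* Let $M=k2^h$. Order the participants by distance from $s$, breaking ties by index, and select the first $M$, or all of them if there are fewer. Pay each selected agent $1/M$ of the revenue obtained when her bid is changed to 0 and all invitations are kept.

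An agent's invitations affect only agents farther from $s$ than she is, and those agents remain farther. So she cannot affect whether she is selected. Her rebate is independent of her bid, is nondecreasing in her invitations, and lies in $[0,S(\theta)/M]$. This gives IC, IR and ND.

Let $f(X)$ be the revenue when the selected agents outside $X$ bid 0, adding dummy elements if fewer than $M$ are selected. For a minimal $X$ with $f(X)=S(\theta)$, each member can lower the revenue at that profile by bidding 0. Thus $|X|\le k$, and Lemma 5.1 gives both remaining claims. ∎

For $k\ge2$, this number of calls has the optimal order as $h$ grows. The auctions of Section 4.1 with parameter $k-1$ are $k$-pivotal in bids, and $m$ can be arbitrarily large. So the proof of Theorem 4.2 shows that guaranteeing waste $2^{-h}$ on all sufficiently large networks takes at least $(k-1)h\log_32$ calls.

## 6 Instances of the Frameworks

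**Proposition 6.1.** *On arbitrary networks, IDM is 2-pivotal and 2-pivotal in bids.*

*Proof.* The revenue of IDM is the second largest of the branches' highest bids, or 0 if there is only one branch [13]. By Menger's theorem [16], two participants lie in different branches exactly when they can be reached by paths that share only $s$. The revenue is therefore the maximum, over such pairs, of the smaller of their two bids. It is non-negative and nondecreasing in bids and invitations.

If the revenue is positive, fix an optimal pair. Only its two members can lower the revenue by bidding 0. Shorten each of their paths by jumping from $s$ to the last member of $r_s$ on it. Each path now contains one neighbour of the sponsor, and muting any other neighbour preserves the revenue. ∎

The table compares guarantees for $k=2$.

| Calls $q$ | NRMF with $q$ branches, at least | Any order-preserving framework, at least | PRF, at most | Neighbours needed by PRF |
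|---|---|---|---|---|
| 8 | 1/4 | 1/16 | 1/9 | 28 |
| 12 | 1/6 | 1/64 | 1/50 | 220 |
| 16 | 1/8 | 1/256 | 1/289 | 1820 |
| 20 | 1/10 | 1/1024 | 1/1682 | 15504 |

With 16 calls, PRF already beats every order-preserving framework. Waste $1/289$ is impossible with 12 calls by Theorem 4.2, since $T_2(577)=665857>3^{12}$.

A fixed-price sale gives an instance with $k=1$. Offer the item at a price $p>0$ to the participants in order of distance from $s$, breaking ties by index. No agent can affect who precedes her, so this auction is IC and IR. Its revenue is $p$ exactly when some participant bids at least $p$. A shortest path to such a participant contains one neighbour of the sponsor, so the auction is 1-pivotal. With enough neighbours, PRF has waste $O(\sqrt q\,3^{-q})$ on it.

## 7 Discussion and Conclusion

For $k$-pivotal auctions and a sponsor with enough neighbours, deterministic black-box redistribution takes $\Theta(k\log(1/\epsilon))$ calls as $\epsilon\to0$. Asymptotically, every $k$ additional calls halve the waste of the best order-preserving framework. If rebates may decrease in some answers, the factor lies between $1+\sqrt2$ and 3. It equals 3 for $k=1$, and we have not determined it for $k\ge2$.

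The lower bounds concern the worst case over a class whose pivotal agents are hidden. They do not apply to a framework that knows the auction, or that is promised a way to read the pivotal agents from the outcome. They also do not apply to expected waste: paying one random team out of $M$ the revenue obtained without it takes one call and has expected waste at most $k/M$.

Finally, PRF needs many direct neighbours, while Theorem 5.3 needs only many participants. It remains open whether a sponsor with few neighbours can beat the rate of binary splitting.
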